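# Vector Message Passing Computes Every Smooth Invariant of a Point Cloud, Except for One Icosahedral Cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

Dym, Amir, Dang and Morris recently proved that message passing with scalar and vector features distinguishes all three-dimensional point clouds, and hence approximates invariant functions uniformly. Applications to molecules also use derivatives, which uniform approximation does not control.

We determine exactly which smooth functions such networks compute on clouds of distinct points. If reflections are symmetries, there is no restriction: on any compact set, every smooth invariant function *equals* a network, and cross products are not needed. If only proper rotations are symmetries, there is exactly one restriction. At a cloud of nested regular icosahedra, the third derivative of every network vanishes along certain modes, whatever its depth and width. Every smooth invariant function with this property is again a network. Universality therefore extends to second derivatives and no further. An explicit polynomial in 36 points witnesses the failure.

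## 1 Introduction

Neural networks for point clouds are usually built to be invariant to rotations and permutations. The simplest equivariant designs keep only scalars and three-dimensional vectors at each point [13, 14]. Dym et al. [5] showed that such features suffice for *completeness*: any two non-congruent clouds receive different outputs from some network. It follows that every continuous invariant function can be approximated uniformly on compact sets.

A learned potential energy, however, is used mostly through its derivatives. First derivatives give forces, second derivatives give vibrational frequencies, and higher ones give anharmonic couplings. Completeness says nothing about these. For example, the smooth functions of $t^3$ separate the points of the real line, yet all of them have zero slope at the origin. This raises the question of how many derivatives the universality theorem of [5] can be made to include.

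**Main contribution.** We answer this question by characterizing the functions that smooth networks with scalar and vector features compute on clouds of distinct points (Theorem 4.1).

1. For $O(3)$, they compute every smooth invariant function exactly, on every compact set.
2. For $SO(3)$, the group used in [5], they compute exactly the smooth invariant functions whose third derivative vanishes on an explicit subspace at each icosahedral cloud.

For $SO(3)$, the networks are therefore always dense in $C^2$. For $n$ points with $d$-dimensional charges, they fail to be dense in $C^3$ precisely when $n\equiv0,1\pmod{12}$ and $\lfloor n/12\rfloor(d+1)\ge3$.

**Significance.** The lower bound holds for all smooth message and update functions, so no change of architecture within this feature type removes it. The converse shows that there is no other obstruction, at any order of differentiation. In particular, scalars and vectors suffice for all force constants of every smooth reflection-invariant energy, even at the most symmetric molecules.

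### 1.1 Related work

**Completeness.** The closest work is [5]. We take from it the division of clouds into those where some node can build a frame and those that are balanced. We also use its colored form of Leech's classification [11]. In [5], balanced clouds only need to be told apart. Here a network must recover their *perturbations* smoothly, although no node has a frame.

**Polynomials and derivatives.** Approximation of derivatives by ordinary neural networks goes back to Hornik et al. [9]. Tensor field networks and MACE express all invariant polynomials of degree $D$, using representations of order $D$ and $\lfloor D/2\rfloor$ respectively [6, 8]. This gives approximation with derivatives, but with an order that grows with the accuracy.

**Degeneracy at symmetric inputs.** Symmetry can force low-order equivariant features to vanish [2, 10], which obstructs the prediction of tensors at and near symmetric structures [1]. Pozdnyakov et al. [12] study rank deficiencies in the Jacobians of atomic descriptors. Our lower bound starts from the same kind of symmetry argument, but concerns an invariant output of a complete family.

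## 2 Background

**Point clouds.** Fix $n\ge1$ and $d\ge0$. A cloud is an element $X=((x_i,q_i))_{i\le n}$ of $V=(\mathbb R^3\times\mathbb R^d)^n$, with positions $x_i$ and charges $q_i$. Let $\Omega\subset V$ be the open set of clouds with distinct positions. Throughout, $G$ is $O(3)$ or $SO(3)$, and a function of clouds is *$G$-invariant* if it is invariant under $G\times S_n$. Smooth means $C^\infty$.

A *symmetry* of $X^0\in\Omega$ is an orthogonal map $\gamma$ that permutes its points and preserves charges. It acts linearly on $V$ by $(\gamma X)_{\gamma i}=(\gamma x_i,q_i)$, and this action fixes $X^0$.

**Balanced clouds.** The *direction* of a nonzero point is $u_i=x_i/\|x_i\|$. The *color* of a direction is the multiset of pairs (radius, charge) on its ray. A cloud is *balanced* if, for each of its directions $u$, the directions with any given color and any given inner product with $u$ sum to a multiple of $u$. We use two results from [5, Appendices A and B].

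- **(B1)** Up to a proper rotation and a permutation, a balanced cloud is determined by the multiset of inner products of its directions, the multiset of its colors, and the charge at the origin, if any.
- **(B2)** Suppose a balanced cloud does not lie on a line through the origin. Then its directions have one of two forms:
  - a regular polygon on a great circle, with constant or alternating colors, possibly together with both poles in a common color;
  - a union of some of the sets of vertex, edge and face directions of a tetrahedron, octahedron or icosahedron, each set being monochromatic.

**Smooth invariants.** Schwarz's theorem [15] states that a smooth invariant of a linear action of a compact group is a smooth function of any finite set of generators of the invariant polynomials.

**The icosahedral group.** The rotation group $I$ of the icosahedron has real irreducible representations $\mathbf1,\mathbf3,\mathbf3',\mathbf4,\mathbf5$, where $\mathbf3=\mathbb R^3$. Its character table gives the following facts.

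- **(I1)** A rotation by $2\pi/5$ has eigenvalues $e^{2\pi\mathrm i m/5}$. The *weights* $m$ are $0,\pm1$ on $\mathbf3$; $0,\pm2$ on $\mathbf3'$; $\pm1,\pm2$ on $\mathbf4$; and $0,\pm1,\pm2$ on $\mathbf5$.
- **(I2)** We have $\mathbf3\otimes\mathbf3'=\mathbf4\oplus\mathbf5$ and $\mathrm{Sym}^2\mathbf3'=\mathbf1\oplus\mathbf5$. The invariant trilinear forms on $\mathbf3$, and those on $\mathbf3'$, are the multiples of the determinant.
- **(I3)** The representation $\mathbf3'$ occurs at most once in a tensor product of two irreducibles, and never in the symmetric square of one. It has no nonzero vector fixed by a Klein four-subgroup.

## 3 Message passing with scalar and vector features

A *feature space* is $\mathbb R^a\times(\mathbb R^3)^b$, where $G$ acts on each vector channel in the standard way. A *$G$-network* starts from $h_i^{(0)}=(q_i,x_i)$ and computes

$$h_i^{(t+1)}=U_t\Big(h_i^{(t)},\sum_{j=1}^nM_t\big(h_i^{(t)},h_j^{(t)}\big)\Big),\qquad E(X)=\psi\Big(\sum_{i=1}^n\eta\big(h_i^{(T)}\big)\Big).$$

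Here $M_t$ and $U_t$ are arbitrary smooth $G$-equivariant maps between feature spaces, $\eta$ is smooth and invariant, and $\psi$ is smooth. Depth and width are arbitrary.

Every $O(3)$-network is an $SO(3)$-network, and only the latter may use cross products. Networks can be run in parallel, so a smooth function of finitely many networks is a network.

## 4 Representation theorem

Call $X\in\Omega$ *icosahedral* if it consists of one or more regular icosahedra centered at the origin, with common vertex directions $u_1,\dots,u_{12}$ and constant charge on each, possibly together with a point at the origin. Let $W(X)\subset V$ be the $\mathbf3'$-isotypic component for its rotation group.

This space has a concrete description. Choose, equivariantly, unit vectors $n_i\in\mathbf3'$ fixed by the rotations about $u_i$. Antipodal vertices receive opposite vectors. The functions $i\mapsto\langle w,n_i\rangle$, for $w\in\mathbf3'$, form the eigenspace of the icosahedral graph with eigenvalue $-\sqrt5$.

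An element of $W(X)$ perturbs the radii, and each charge coordinate, of each icosahedron by such a function. By (I1) and Frobenius reciprocity, tangential displacements contribute nothing. Hence

$$W(X)\cong(\mathbf3')^\kappa,\qquad\kappa=\lfloor n/12\rfloor(d+1).$$

**Theorem 4.1 (Smooth representation).** *Let $f\colon\Omega\to\mathbb R$ be smooth and $G$-invariant.*

*(a) If $G=O(3)$, then for every compact $K\subset\Omega$, some $O(3)$-network equals $f$ on a neighborhood of $K$.*

*(b) If $G=SO(3)$, the following are equivalent.*

1. *For every compact $K\subset\Omega$, some $SO(3)$-network equals $f$ on a neighborhood of $K$.*
2. *On every compact $K\subset\Omega$, the function $f$ is a $C^3$ limit of $SO(3)$-networks.*
3. *For every icosahedral $X$ and every $\delta\in W(X)$,*

$$\frac{d^3}{ds^3}\Big|_{s=0}f(X+s\delta)=0.\tag{$*$}$$

*Proof idea.* The full proof occupies Appendices A–D.

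*1. The obstruction.* To first order, a vertex of an icosahedron can store only one of the three coordinates of a $\mathbf3'$ mode. A pair of vertices therefore sees two. We show that no sequence of such two-dimensional views produces a $3\times3$ determinant.

*2. Reduction to balanced clouds.* Networks provide partitions of unity, so it suffices to represent $f$ near one cloud. Near an unbalanced cloud, a single node can reconstruct the input.

*3. Balanced clouds that are not icosahedral.* Here the features of two adjacent nodes together provide local coordinates for the whole cloud. A message between them can then evaluate $f$.

*4. Icosahedral clouds.* We build invariant polynomials by multiplying two irreducible components at a time. For $O(3)$ this reaches all of them. For $SO(3)$ it misses only the determinants of step 1. ∎

## 5 Universality with derivatives

Call a family of networks *$C^k$-universal* if it approximates every smooth invariant function in the $C^k$ norm on every compact subset of $\Omega$. The proofs for this section are in Appendix E.

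### 5.1 The sharp threshold

**Corollary 5.1.** *The $O(3)$-networks are $C^k$-universal for every $k$. The $SO(3)$-networks are always $C^2$-universal. If $n\equiv0,1\pmod{12}$ and $\lfloor n/12\rfloor(d+1)\ge3$, they are not $C^3$-universal. Otherwise they are $C^k$-universal for every $k$.*

### 5.2 An explicit example

Let $n=36$, and consider the polynomial

$$f_0(X)=\sum_{i,j,k}\|x_j\|^2\|x_k\|^4\,(x_i\cdot x_j)(x_j\cdot x_k)(x_k\cdot x_i)\det(x_i,x_j,x_k).$$

Take a basis $w_1,w_2,w_3$ of $\mathbf3'$. Let $X_s$ be the cloud with equal charges and positions

$$(r+s\langle w_r,n_i\rangle)\,u_i,\qquad r\in\{1,2,3\},\quad i\le12.$$

These clouds are centered, and $X_{-s}$ is a mirror image of $X_s$.

**Proposition 5.2.** *There is a constant $c\neq0$ such that $f_0(X_s)-f_0(X_{-s})=cs^3+O(s^5)$, whereas every $SO(3)$-network satisfies $E(X_s)-E(X_{-s})=O(s^5)$.*

*Moreover, on a fixed compact neighborhood of $X_0$, a network with small uniform error $\varepsilon$ for $f_0$ has $C^5$ norm at least $c'\varepsilon^{-2/3}$, where $c'>0$ does not depend on the network.*

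## 6 Consequences for existing architectures

The neural heads of [5], followed by a smooth readout, agree with $SO(3)$-networks near $X_0$. So does the SEGNN(3) model studied there. Proposition 5.2 applies to both, with any number of heads or layers.

The approximation statements also hold with elementary layers. On compact sets, a smooth equivariant map is a $C^k$ limit of polynomial equivariant maps, by the Weierstrass theorem and averaging over $G$. Such polynomials are built from sums, multiplication by scalars and inner products, together with cross products for $SO(3)$ [16]. Corollary 5.1 therefore holds for networks that use only these operations.

Translation invariance is obtained by centering the input. This does not affect the example, which is already centered.

## 7 Conclusion and future directions

On clouds of distinct points, scalar and vector features lose exactly one piece of smooth information: a cubic chirality of nested icosahedra. Our positive results use all pairs of points and allow depth and width to depend on $f$ and $K$. We do not claim them for the three-round architecture of [5]. It would be interesting to determine the depth they require, and to extend the characterization to coincident points.

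## A Every network satisfies (∗)

Fix an icosahedral cloud and regard all features as functions on $W=(\mathbf3')^\kappa$. Write $\partial_a$ for the derivative at $0$ with respect to the $a$-th copy of $\mathbf3'$. A node on the ray of $u_i$ is assigned the vector $n_i$. A central node is assigned any one of these vectors.

We claim that every node feature $h_i$, and every sum of messages at $i$, has the following properties for all $a,b,c\le\kappa$.

1. $\partial_ah_i[w]$ depends only on $\langle w,n_i\rangle$.
2. $\partial_a\partial_bh_i[w,w']$ is symmetric in $w,w'$.
3. The antisymmetrization of $\partial_a\partial_b\partial_ch_i[w,w',w'']$ in $w,w',w''$ is zero.

Let $C_5$ be the group of rotational symmetries about $u_i$. It has weights $\pm2$ on $n_i^\perp$, and only weights $0,\pm1$ on a feature space. So *every $C_5$-equivariant linear map from $\mathbf3'$ to a feature space vanishes on $n_i^\perp$*. This proves property 1.

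We prove properties 2 and 3 by induction over the layers. They hold for the inputs, which are affine on $W$.

Consider a message $M(h_i,h_j)$. By the chain rule and induction, the antisymmetric part of its second derivative comes only from $D^2M$ applied to two first derivatives. By property 1, it has the form

$$c_{ij}\big(\langle w,n_i\rangle\langle w',n_j\rangle-\langle w,n_j\rangle\langle w',n_i\rangle\big)=c_{ij}\,\langle w\times w',\,n_i\times n_j\rangle,$$

with $c_{ij}$ in the feature space. The sum over $j$ is a $C_5$-equivariant linear function of $w\times w'\in\mathbf3'$. It vanishes on $n_i$ by the formula, and on $n_i^\perp$ by equivariance. This gives property 2 for the summed messages.

The third derivative of a message has three kinds of terms.

- Terms containing a third derivative of a feature antisymmetrize to zero by induction.
- Terms containing a second derivative of a feature are symmetric in two of the arguments.
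- The remaining term depends only on the projections of $w,w',w''$ to $\operatorname{span}\{n_i,n_j\}$. This space has no nonzero alternating trilinear form.

This gives property 3. The same reasoning applies to the update, where only $n_i$ occurs. The readout is a special case of a layer, so the output $E$ has property 3 as well.

Finally, $\partial_a\partial_b\partial_cE$ is an invariant trilinear form on $\mathbf3'$. It is alternating by (I2), and hence zero. Thus $E$ satisfies (∗).

Since (∗) passes to $C^3$ limits, we have proved 1 ⇒ 2 ⇒ 3 in Theorem 4.1(b). The next three appendices prove (a) and 3 ⇒ 1.

## B Reduction to balanced clouds

**Selection.** Fix $X^0\in\Omega$ and a network. We always retain earlier channels. At $X^0$, the pairs $(h_i,h_j)$ lie in finitely many $O(3)$-orbits, which we call *types*. Each type has a smooth invariant cutoff equal to one near it and to zero near the others.

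Near $X^0$, a layer can therefore sum over the pairs of one type, count them, and use constants that depend on the type. It can also use a smooth equivariant map that is defined only near that type. The same holds for types of nodes, and for two clouds at once. In particular, one round of counting determines the color of each ray and marks its outermost node.

Say that $f$ is *represented at $X^0$* if some $G$-network equals $f$ near $X^0$.

**Lemma B.1.** *If $X^0$ is unbalanced, or lies on a line through the origin, then every smooth $G$-invariant $f$ is represented at $X^0$.*

*Proof.* The case $n=1$ is trivial. If $X^0$ lies on a line, choose $i$ with $x_i^0\ne0$. The pairs $(i,k)$ have distinct types, so node $i$ can copy each $(x_k,q_k)$ into separate channels.

Suppose $X^0$ is unbalanced. As in [5], sum $u_j$ over the outermost nodes with an offending color and angle. This gives some node $i$ a vector $y$ independent of $x_i$. Group the nodes $k$ by the $O(3)$-orbit of $(x_i,y,x_k)$ at $X^0$. Since positions are distinct, each group is a single node or a pair $k,k'$ on opposite sides of the plane $\operatorname{span}\{x_i,y\}$.

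Node $i$ copies the single nodes. For a pair, let $c_k$ list $x_k\cdot x_i$, $x_k\cdot y$, the distance of $x_k$ from the plane, and $q_k$. Let $\nu_k$ be the unit normal on the side of $x_k$. Node $i$ stores the scalars $c_k+c_{k'}$ and the vectors $c_k\otimes\nu_k+c_{k'}\otimes\nu_{k'}$. Given either unit normal, these smoothly determine the point on each side. Changing the normal only swaps the two labels.

In both cases, node $i$ holds $X$ up to relabeling, so it can evaluate $f(X)$. Let it also store the sizes of the groups. Then every node of the same type has collected all $n$ points and evaluates $f(X)$ too. Average over these nodes. ∎

**Lemma B.2.** *If $f$ is represented at every point of a compact set $K$, then some $G$-network equals $f$ near $K$.*

*Proof.* We first check that $G$-networks separate any $X^0,X'\in\Omega$ in different $G\times S_n$-orbits. If both are balanced, the data in (B1) are obtained by counting over outermost and central nodes.

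If, say, $X^0$ is unbalanced, apply Lemma B.1 to a separating invariant polynomial, with selections valid at both clouds. Either $X'$ has no node of the final selected type, or the network evaluates the polynomial at $X'$ too. In both cases the clouds are separated.

Now let $K'$ be a compact neighborhood of $K$. Suppose $E=f$ on an invariant open set $O\ni X^0$. By compactness, a finite sum of squares of networks vanishes at $X^0$ and is positive on $K'\setminus O$. Composing it with a cutoff gives a network $b\ge0$ with $b(X^0)=1$ and $b=0$ on $K'\setminus O$.

Finitely many such $b$ have positive sum on $K$. Near $K$, the quotient $\sum bE/\sum b$ is a network and equals $f$. ∎

## C Balanced clouds that are not icosahedral

Let $X^0$ be balanced, not icosahedral, and not on a line through the origin. Let $\Gamma\subset O(3)$ be its finite symmetry group, and $\Gamma_i$ the stabilizer of node $i$. We show that every smooth $G$-invariant function is represented at $X^0$.

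### C.1 A base graph

We use the symmetries of the sets in (B2); see also [4]. Choose a set of directions by the first applicable row below, and let $B$ consist of the outermost nodes in these directions. Nodes of $B$ are *adjacent* if their directions are nearest neighbors within $B$. The symbol $C_{mv}$ denotes the symmetry group of a regular $m$-gonal pyramid.

| Case | Directions of $X^0$ | Directions of $B$ | $\Gamma_i$ |
|---|---|---|---|
| 1 | a monochromatic octahedron | all | $C_{4v}$ |
| 2 | a polygon, with or without poles | the polygon | $C_{2v}$ |
| 3 | include the edge directions of an octahedron or icosahedron | these edge directions | $C_{2v}$ |
| 4 | all remaining cases | a $\Gamma$-orbit that is a tetrahedron, cube or dodecahedron | $C_{3v}$ |

For an octahedron in case 2, we take as poles a pair with a color of its own.

The set $B$ can be selected. Vertex, edge and face directions that occur together have different numbers of nearest directions, except for the two tetrahedra of a cube. Those differ in color unless $\Gamma$ exchanges them. Poles differ from the polygon in their number of orthogonal directions, or in color.

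Inspection of the list gives three further facts.

- **(F1)** The graph on $B$ is connected, and $\Gamma$ is transitive on ordered adjacent pairs with given colors. In particular, $\Gamma_i$ is transitive on the neighbors of $i$.
- **(F2)** Except in case 3, the reflection in the plane spanned by two adjacent nodes belongs to $\Gamma$.
- **(F3)** Let $k$ be a noncentral node off the rays of $B$. There are nodes $i\in B$ that span $\mathbb R^3$ together with $x_k^0$, each with the following property: at most three nodes off the rays of $B$ have the radius of $k$ and its inner product with $x_i^0$.

For (F3), take all of $B$ if it is a tetrahedron, and the nodes of $B$ nearest in direction to $k$ otherwise.

### C.2 What a node knows to first order

Let $N\subset V$ be the orthogonal complement of the infinitesimal rotations of $X^0$. Call a scalar or vector channel *null* at node $i$ if it vanishes there when $X=X^0$. The differential of a null channel annihilates infinitesimal rotations, so its coordinates lie in $N^*$.

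Let $\Lambda_i\subset N^*$ be the span of these coordinates over all $O(3)$-networks. Then $\gamma\Lambda_i=\Lambda_{\gamma i}$. By finite dimensionality, a single network realizes all the spaces $\Lambda_i$.

**Lemma C.1.** $\sum_{i\in B}\Lambda_i=N^*$.

*Proof.* Let $\delta\in V$ be annihilated by every $\Lambda_i$ with $i\in B$. We show that $\delta$ is an infinitesimal rotation.

The directions of $B$ form a tight frame for their span. Thus $x_i^0=\sum_{j\in B}c_{ij}x_j^0$, where $c_{ij}$ is a fixed multiple of $x_i^0\cdot x_j^0/\|x_j^0\|^2$. The channels

$$x_i-\sum_{j\in B}c_{ij}x_j,\qquad z_i=\sum_{j\in B}(x_i\cdot x_j-x_i^0\cdot x_j^0)\,x_j$$

are null. The first shows that $\delta x_i=Lx_i^0$ on $B$ for a linear map $L$. The second gives

$$0=\sum_{i\in B}\delta x_i\cdot dz_i(\delta)=\tfrac12\sum_{i,j\in B}\big(\delta x_i\cdot x_j^0+x_i^0\cdot\delta x_j\big)^2.$$

So $L$ agrees on the span of $B$ with a skew matrix. After subtracting this rotation, $\delta$ vanishes on $B$. This includes the charges, since $q_i-q_i^0$ is null.

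If $k$ is central or lies on the ray of $i\in B$, then node $i$ can copy the null quantities $x_k-(\|x_k^0\|/\|x_i^0\|)x_i$ and $q_k-q_k^0$. So $\delta$ vanishes at $k$.

For any other $k$, take $i$ as in (F3). Let $\varphi_l$ be $x_i\cdot x_l$, $\|x_l\|^2$ or a coordinate of $q_l$, minus its value at $X^0$. Node $i$ can form $\sum_l\varphi_l$ and $\sum_l\varphi_lx_l$ over the nodes with the radius and inner product of $k$. Therefore

$$\sum_ld\varphi_l(\delta)\,(1,x_l^0)=0.\tag{1}$$

At most three terms can be nonzero, and at most three distinct points on a sphere are affinely independent. So $d\varphi_k(\delta)=0$. Varying $i$ and $\varphi$ shows that $\delta$ vanishes at $k$. ∎

**Lemma C.2.** *For adjacent $i,j\in B$, we have $\Lambda_i+\Lambda_j=N^*$. In case 3, every element of $N^*$ is the differential of an $O(3)$-invariant function of $(h_i,h_j)$, for a suitable network.*

*Proof.* In case 1, let $\delta$ be annihilated by $\Lambda_i+\Lambda_j$. Antipodal nodes can copy each other's channels. By Lemma C.1, it remains to treat the two nodes $l$ of $B$ orthogonal to both $i$ and $j$.

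Apply (1) at $i$ and at $j$, summing over their neighbors. Take for $\varphi_l$ a null scalar channel, or the inner product of a null vector channel with $x_l$ or with the position of the receiving node. Only the two remaining nodes contribute, so each term vanishes. Since $x_i^0,x_j^0,x_l^0$ form a basis, $\Lambda_l$ annihilates $\delta$.

In the other cases, the only irreducible representation of $\Gamma_i$ missing from $\mathbb R\oplus\mathbb R^3$ is the determinant character. Let $P_i$ project $N^*$ onto the other $\Gamma_i$-isotypic components. We will prove

$$P_i\Lambda_j\subset\Lambda_i.\tag{2}$$

Given (2), for $\lambda\in\Lambda_i+\Lambda_j$ and $\gamma\in\Gamma_i$ we have

$$\gamma\lambda=\gamma P_i\lambda+\det(\gamma)(\lambda-P_i\lambda)\in\Lambda_i+\Lambda_j.$$

By (F1), the space $\Lambda_i+\Lambda_j$ is then the same for all neighbors $j$ of $i$, and hence for all edges. By Lemma C.1 it equals $N^*$.

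*Proof of (2) in cases 2 and 4.* Let $\sigma$ be the reflection in (F2). The space $\Lambda_j$ is spanned by functionals $\lambda=\langle d\varphi_j,\xi\rangle$, where $\varphi_j\in\mathbb R\oplus\mathbb R^3$ is null and $\xi$ is an eigenvector of $\sigma$. Let $\xi'$ have the same eigenvalue.

Two orthogonal matrices $Q$ carry the Gram–Schmidt frame of $(x_i^0,x_j^0)$ to that of $(x_i,x_j)$, and they differ by $\sigma$. So $\langle\varphi_j,Q\xi\rangle Q\xi'$ is a well-defined $O(3)$-equivariant message. Summing it over the neighbors of $i$ shows that

$$\sum_{\gamma\in\Gamma_i}\langle\xi'',\gamma\xi'\rangle\,\gamma\lambda\in\Lambda_i\qquad\text{for all }\xi''.$$

If $\xi'$ has the opposite eigenvalue, this sum is zero. The inclusion therefore holds for all $\xi',\xi''$. By the character formula for isotypic projections, $P_i\lambda$ is a linear combination of these sums.

*Proof of (2) in case 3.* Scale $B$ to unit radius, and let $a_j,b_j$ be the unit normals of the two mirror planes at $j$. The four neighbors of $j$ are $\alpha u_j\pm\beta a_j\pm\beta'b_j$, where

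$$(\alpha,\beta,\beta')=\Big(\tfrac12,\tfrac12,\tfrac1{\sqrt2}\Big)\quad\text{or}\quad\Big(\tfrac{\sqrt5+1}4,\tfrac12,\tfrac{\sqrt5-1}4\Big).$$

For a null vector channel $v_j$, the channels $(v_j\cdot x_j)x_j$ and $\sum_{k\sim j}(v_j\cdot x_k)x_k$ are again null. Since $\beta\ne\beta'$, linear combinations of these three channels project $dv_j$ onto each of $u_j,a_j,b_j$.

The vector $x_i^0$ has a nonzero component along each of these axes. Taking inner products with $x_i$ therefore realizes every $\lambda\in\Lambda_j$ as the differential of an $O(3)$-invariant pair scalar $\varphi_{ij}$ vanishing at $X^0$. By symmetry the same holds for $\Lambda_i$, which will give the second assertion.

The sums $\sum_{j\sim i}\varphi_{ij}$ and $\sum_{j\sim i}\varphi_{ij}x_j$ have differentials $\sum_{\gamma\in\Gamma_i}\gamma\lambda$ and $\sum_{\gamma\in\Gamma_i}\gamma\lambda\otimes\gamma x_j^0$. The first of these, and the $a_i$- and $b_i$-coordinates of the second, are nonzero multiples of the three components of $P_i\lambda$. ∎

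### C.3 Evaluating the function

Fix adjacent nodes $i,j$ and a network realizing Lemma C.2.

**Cases 1, 2 and 4.** The map $\Phi(X)=(h_i,h_j)$ is an immersion at $X^0$. Indeed, its null channels detect $N$, and $x_i,x_j$ detect infinitesimal rotations.

Restrict $\Phi$ to clouds for which $(x_i,x_j)$ has the same Gram–Schmidt frame as at $X^0$. By the inverse function theorem, $f=F\circ\Phi$ on these clouds near $X^0$, for a smooth $F$. By first rotating the frame into position, we make $F$ invariant under $SO(3)$. The equality then holds on a full neighborhood of $X^0$.

If $G=O(3)$, the reflection $\sigma$ of (F2) gives

$$F(\sigma\Phi(X))=F(\Phi(\sigma X))=f(\sigma X)=f(X).$$

So we may replace $F$ by its average over $O(3)$.

Every pair in the $\Gamma$-orbit of $(i,j)$ is $(\gamma i,\gamma j)$ with $\gamma$ proper, again by (F2). At that pair, $F$ evaluates to $f(\gamma^{-1}X)=f(X)$. Averaging over these pairs represents $f$.

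**Case 3.** By Lemma C.2 and the inverse function theorem, every smooth function $g$ on the slice $X^0+N$ is locally an $O(3)$-invariant function of $(h_i,h_j)$. At the pair $(\gamma i,\gamma j)$, this function evaluates to $g(\gamma^{-1}X)$. Every cloud near $X^0$ is a rotation of a nearby cloud in the slice. Averaging over adjacent pairs therefore represents every $O(3)$-invariant $f$.

For $G=SO(3)$, it remains to represent the odd part $f_-(X)=\frac12(f(X)-f(-X))$, where $-X$ negates positions. This function vanishes on $X^0+N^\Gamma$. So do the functions

$$\tau=\det(x_i,x_j,v_i),$$

for null vector channels $v_i$ of $O(3)$-networks, because there $v_i$ is parallel to $x_i$.

We have $\Lambda_i=P_iN^*$, and $x_i^0\times x_j^0$ has nonzero components along $a_i$ and $b_i$. Using the projections from Lemma C.2, the differentials $d\tau$ therefore span the functionals that are odd under the half-turn about $u_i$.

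The conjugates of this half-turn generate the rotation subgroup of $\Gamma$. A perturbation fixed by that subgroup is radial and constant on orbits, so it lies in $N^\Gamma$. Hence the $\Gamma$-translates of the $d\tau$ have common kernel $N^\Gamma$.

By Hadamard's lemma, $f_-$ lies locally in the ideal generated by the translates of finitely many functions $\tau_a$. Antisymmetrizing over $\Gamma$ gives smooth functions $g_a$ with

$$f_-(X)=\sum_{\gamma\in\Gamma}\sum_a\det(\gamma)\,\tau_a(\gamma^{-1}X)\,g_a(\gamma^{-1}X).$$

The group $\Gamma$ acts simply transitively on ordered adjacent pairs. At $(\gamma i,\gamma j)$, the determinant defining $\tau_a$ evaluates to $\det(\gamma)\tau_a(\gamma^{-1}X)$. The right-hand side is thus a sum of $SO(3)$-invariant messages, which represents $f_-$. ∎

## D Icosahedral clouds

Let $X^0$ be icosahedral, and let $B$ be its outermost icosahedron. Now $\Gamma$ denotes its symmetry group *in $G$*, which is $I$ or $I\times\{\pm1\}$.

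### D.1 Computing an exact icosahedron

We first compute an Eckart-type frame [7]. Put

$$A=\tfrac14\sum_{k\in B}x_ku_k^\top,\qquad S=AA^\top,\qquad R=S^{-1/2}A,$$

where the $u_k$ are the fixed directions of $X^0$. Near $X^0$, the matrix $R$ is a rotation close to the identity.

Node $i\in B$ can compute $\ell_i=\frac14\sum_k(u_i\cdot u_k)x_k=Au_i$, since the coefficients depend only on the type of the pair. As $S=\frac14\sum_k\ell_k\ell_k^\top$, one layer applies $S$ to a vector channel. The network also obtains the traces $\operatorname{tr}S^p=\frac14\sum_k\ell_k\cdot S^{p-1}\ell_k$.

The remainder of $z^{-1/2}$ modulo the characteristic polynomial of $S$ is a quadratic polynomial whose coefficients depend analytically on these traces. So node $i$ computes $S^{-1/2}\ell_i=Ru_i$ exactly.

By invariance, it suffices to represent $f$ on clouds $X=X^0+\delta$ with $R=\mathrm{Id}$. On these clouds, node $i$ holds $u_i$ itself. It can also copy the entries of $\delta$ for the nodes on its ray and at the center.

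### D.2 Available maps

Let $\mathbb F=(\mathbb R\oplus\mathbb R^3)^B$. Every $\Gamma$-equivariant linear map $\mathbb F\to\mathbb F$ is a layer. To see this, note that $\Gamma$ is transitive on pairs $(i,j)$ with a given value of $u_i\cdot u_j$. It then suffices that the $(i,j)$ block commute with the stabilizer of $(u_i,u_j)$ in $G$.

If $u_j\ne\pm u_i$, this stabilizer lies in $\Gamma$. If $u_j=\pm u_i$, the block commutes with the fivefold rotation about $u_i$. It therefore commutes with all rotations about $u_i$, since $0,1,-1$ are distinct modulo 5. For $G=O(3)$ it also commutes with a reflection fixing $u_i$.

For an irreducible representation $\rho$ of $\Gamma$, let $\rho_i$ be the sum of its $\Gamma_i$-isotypic components that occur in $\mathbb R\oplus\mathbb R^3$. By Frobenius reciprocity, $\rho_i$ is spanned by the vectors $\iota^*\xi$, where $\iota\colon\rho\to\mathbb F$ is equivariant and $\xi\in\mathbb F$ is supported at $i$. Call $\rho$ *storable* if $\rho_i\neq0$, and *full* if $\rho_i+\rho_j=\rho$ for adjacent $i,j$.

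**Lemma D.1.** *For $\Gamma=I$, all irreducibles are storable, and all except $\mathbf3'$ are full. For $\Gamma=I\times\{\pm1\}$, all are storable except the odd $\mathbf1$ and the even $\mathbf3'$, and every storable even irreducible is full.*

*Proof.* The space $\rho_i$ contains the weights $\pm1$ and excludes $\pm2$. For $\Gamma=I$ it contains the weight $0$. Otherwise it does so exactly when the reflections in $\Gamma_i$ fix that vector. This happens for the even $\mathbf1,\mathbf5$ and the odd $\mathbf3,\mathbf3'$. Storability now follows from (I1).

Fullness is clear for $\mathbf1$, and for $\mathbf3$ because $\rho_i\supset u_i^\perp$. In the remaining cases $\rho$ is $\mathbf4$ or $\mathbf5$, and $\rho_i^\perp$ is the plane of weights $\pm2$. Let $Q_i$ be the projection onto this plane.

The sum of the $Q_i$ over the six axes is the scalar $12/\dim\rho$, and $I$ is doubly transitive on the axes. Hence $\operatorname{tr}(Q_iQ_j)=(24/\dim\rho-2)/5<1$. So the two planes meet only in zero. ∎

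For storable $\rho$, call an equivariant polynomial map $p\colon V\to\rho$ *available* if networks compute $\iota(p(\delta))$ for every equivariant linear $\iota\colon\rho\to\mathbb F$. By Section D.1, the network embeds $V$ equivariantly in copies of $\mathbb F$. Hence the irreducible components of $\delta$ are available.

**Lemma D.2 (Merging).** *Let $\beta\colon\rho\times\rho'\to\rho''$ be equivariant and bilinear. Suppose that all three irreducibles are storable and at least one is full. If $p$ and $p'$ are available, then so is $\beta(p,p')$.*

*Proof.* For storable $\rho$, the projections onto $\rho_i$ for the six axes sum to a scalar that is at least $6/5$. So any five of these subspaces span $\rho$.

Write $\rho_{ij}=\rho_i+\rho_j$. It follows that the spaces $\rho_{ij}\otimes\rho'_{ij}\otimes\rho''_{ij}$, over adjacent pairs, span the whole tensor product. Indeed, the full factor imposes no constraint, and any two distinct axes contain adjacent vertices.

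The invariant tensor of $\beta$ is therefore a sum of $\Gamma$-averages of tensors $w\otimes w'\otimes w''$, with each factor belonging to node $i$ or node $j$ of one fixed adjacent pair. Consider one such term, say with $w''=\iota^*\xi$ and $\xi$ supported at $i$.

The pair can read $\langle p,w\rangle$ and $\langle p',w'\rangle$ from its channels. Let it send $\langle p,w\rangle\langle p',w'\rangle\xi$ to $i$. Average this rule over the stabilizer of the pair and extend it $G$-equivariantly. Summing over all adjacent pairs produces a nonzero multiple of

$$\sum_{\gamma\in\Gamma}\langle p,\gamma w\rangle\langle p',\gamma w'\rangle\,\gamma\xi\in\mathbb F.$$

Its image under $\iota^*$ is the required term. Composing $\iota^*$ with any equivariant map into $\mathbb F$ gives a layer. ∎

Call an invariant multilinear form $\Theta$ on storable irreducibles $\rho^1,\dots,\rho^k$ *computable* if $\Theta(p_1,\dots,p_k)$ is available whenever the $p_a$ are. Every invariant polynomial on $V$ is a sum of invariant multilinear forms evaluated on components of $\delta$.

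### D.3 The group $O(3)$

**Lemma D.3.** *For $\Gamma=I\times\{\pm1\}$, every such form is computable.*

*Proof.* If $\beta\ne0$ in Lemma D.2, then one of its three representations is even, and hence full. So any two slots can be merged into any storable irreducible. This settles $k\le3$.

Let $k\ge4$. By induction, an invariant form is computable if it factors through the storable part of $\rho^a\otimes\rho^b$ for some $a\ne b$. It suffices to show that an invariant form $\Theta$ orthogonal to all of these is zero. Suppose that $\Theta\neq0$. In every pair of slots, it lies in copies of the odd $\mathbf1$ and the even $\mathbf3'$.

*All slots have the same parity.* If $a,b$ have opposite parity, then $\Theta$ is the inner product in slots $a,b$ times a form in the other slots. A third slot $c$ has parity opposite to one of them, say $b$, so the same holds for $b,c$. These two factorizations are compatible only if the three representations are one-dimensional. One of them is then the odd $\mathbf1$, which is not storable.

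So $\Theta$ lies in the even $\mathbf3'$ in every pair of slots. In particular, no slot is trivial.

*We have $k=4$.* Decompose each slot into the four characters of a Klein four-subgroup. By (I3), $\Theta$ vanishes whenever two arguments have the same character. For $k\ge5$ this forces $\Theta=0$.

*The case $k=4$ is impossible.* By (I2), $\mathbf3$ and $\mathbf3'$ cannot both occur. Thus two slots, say the first two, carry the same representation. By (I3), $\Theta$ is antisymmetric in them. Also by (I3),

$$\Theta(x,x',y,z)=\langle\alpha(x,y),\beta(x',z)\rangle$$

for nonzero equivariant bilinear maps $\alpha,\beta$ into $\mathbf3'$.

Setting $x'=x$ shows that $\alpha(x,\cdot)$ and $\beta(x,\cdot)$ have orthogonal images in a three-dimensional space. Both ranks are maximal for generic $x$, so one of the two maps has rank at most one for every $x$. A nonzero linear space of matrices of rank at most one has a common image line or a common kernel hyperplane. Either would be $\Gamma$-invariant, contradicting irreducibility. ∎

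All invariant polynomials on $V$ are therefore available. Apply Schwarz's theorem to $\delta\mapsto f(X^0+\delta)$, multiplied by an invariant cutoff. This represents $f$ at $X^0$. Together with Appendices B and C, it proves Theorem 4.1(a).

### D.4 The group $SO(3)$

Now Lemma D.2 allows every merge except $\mathbf3'\times\mathbf3'\to\mathbf3'$.

**Lemma D.4.** *For $\Gamma=I$, every invariant multilinear form on nontrivial irreducibles is computable, except possibly when $k=3$ and all three slots are $\mathbf3'$.*

*Proof.* The cases $k\le3$ are immediate. We will use the fact that a representation of a symmetric group with no sign component is spanned by vectors fixed by transpositions.

Let $k=4$. If at most two slots are $\mathbf3'$, split the slots into two pairs, each containing a full representation. Merge each pair and take inner products.

Otherwise, three slots are $\mathbf3'$. Since $\bigwedge^3\mathbf3'$ is trivial and the fourth slot is not, no nonzero invariant form is alternating in these three slots. So we may assume that $\Theta$ is symmetric in two of them. By (I2), this pair and the complementary pair are merged into $\mathbf1$ or $\mathbf5$, which are full.

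Let $k\ge5$. If some slot is not $\mathbf3'$, merge it with another. If all slots are $\mathbf3'$, then $\bigwedge^k\mathbf3'=0$, so we may assume that $\Theta$ is symmetric in two slots, and we merge those.

Each resulting term is a $(k-1)$-linear form on nontrivial irreducibles, or an inner product times a $(k-2)$-linear form. Induction covers all such terms except

$$\langle p,p'\rangle\det(w,y,z),\qquad w,y,z\in\mathbf3'.$$

If $p$ does not take values in $\mathbf3'$, merge $p$ with $w$ instead. No trivial component arises, so this reduces to $k=4$.

If $p,p'$ take values in $\mathbf3'$, then $T=pp'^\top+p'p^\top-\frac23\langle p,p'\rangle\mathrm{Id}\in\mathbf5$ is available. By the case $k=4$, so is

$$\det(Tw,y,z)=\langle p',w\rangle\det(p,y,z)+\langle p,w\rangle\det(p',y,z)-\tfrac23\langle p,p'\rangle\det(w,y,z).$$

Permuting $p,p',w$ cyclically gives three linear combinations of the three terms on the right. Their matrix has diagonal entries $-2/3$ and all other entries $1$. It is invertible, so each term is available. ∎

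Write $V=V^\Gamma\oplus V'$, with coordinates $t$ on $V^\Gamma$. Let $D=(D_\alpha)$ list the determinants of triples of distinct copies of $\mathbf3'$ in $W$.

By Lemma D.4, the invariant polynomials on $V'$ are generated by $D$ and a finite list $p$ of available homogeneous invariants of degree at least two. Every homogeneous invariant on $V'$ of degree at least four is available.

By Schwarz's theorem, locally $f=F(t,p,D)$. Let $e=(e_b)$ list the entries of $p$ and all products $D_\alpha D_\beta$. Split $F$ into its even and odd parts under $D\mapsto-D$. Hadamard's lemma and Schwarz's theorem for this involution give

$$f=F_0(t,e)+\sum_\alpha D_\alpha F_\alpha(t,e).$$

Expand $F_\alpha(t,e)=c_\alpha(t)+\sum_be_bF_{\alpha b}(t,e)$. The functions $t$, $e_b$ and $D_\alpha e_b$ are all available. Hence, on clouds near $X^0$ with $R=\mathrm{Id}$,

$$f=E+\sum_\alpha c_\alpha(t)D_\alpha$$

for some network $E$.

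Each nearby cloud $X^0+t$ is icosahedral with the same space $W$. Its perturbations along $W$ have $R=\mathrm{Id}$, because the radial modes in $W$ are antipodally odd and leave $A$ unchanged.

The network $E$ satisfies (∗) by Appendix A. If $f$ does too, then $\sum_\alpha c_\alpha(t)D_\alpha$ vanishes on $W$, so all $c_\alpha(t)$ are zero. Thus $f$ is represented at $X^0$. This completes the proof of Theorem 4.1. ∎

## E Proofs for Section 5

**Proof of Corollary 5.1.** The first claim is Theorem 4.1(a).

Icosahedral clouds exist only when $n\ge12$ and $n\equiv0,1\pmod{12}$. If $\kappa\le2$, then $W$ carries no nonzero invariant cubic by (I2), so (∗) is automatic. This proves the last claim.

For the others, we use the slice theorem [3]. Invariant functions supported near the orbit of an icosahedral cloud $X^0$ correspond to $I$-invariant functions supported in a small ball of the normal space $N$. Write $N=N^I\oplus N'$, with coordinates $(t,\delta')$, and note that $W\subset N'$. If $\kappa\ge3$, a determinant on $W$ times a radial cutoff violates (∗). So $C^3$-universality fails.

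For $C^2$-universality, note that the icosahedral clouds form a closed subset of $\Omega$. By an invariant partition of unity and Theorem 4.1(b), it suffices to treat $f$ supported near one icosahedral orbit.

The stabilizer of a cloud in the slice is a subgroup of $I$. Hence the icosahedral clouds in the slice are those with $\delta'=0$. Let $C_t(\delta')$ be the cubic Taylor term of $f$ at $(t,0)$, evaluated on the $W$-component of $\delta'$. For a compactly supported smooth $\chi$ equal to one near zero, the function

$$f-\chi(\|\delta'\|^2/\varepsilon^2)\,C_t(\delta')$$

is invariant and satisfies (∗). It differs from $f$ by $O(\varepsilon)$ in $C^2$, and Theorem 4.1(b) represents it. ∎

**Proof of Proposition 5.2.** For $i,j,k\le12$, put

$$\theta_{ijk}=(u_i\cdot u_j)(u_j\cdot u_k)(u_k\cdot u_i)\det(u_i,u_j,u_k),\qquad a_i^{(p)}=\sum_{r=1}^3(r+s\langle w_r,n_i\rangle)^p.$$

Then $f_0(X_s)=\sum\theta_{ijk}\,a_i^{(3)}a_j^{(5)}a_k^{(7)}$.

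The array $\theta$ is $I$-invariant and antipodally odd in each index. The odd functions on the vertices form $\mathbf3\oplus\mathbf3'$. By (I2),

$$\theta_{ijk}=c_1\det(u_i,u_j,u_k)+c_2\det(n_i,n_j,n_k).$$

The product of the three inner products is positive on a face, and negative on a vertex with two non-adjacent neighbors. Both triples are linearly independent, so $c_2\ne0$.

Only the antipodally odd part of $a^{(p)}$ contributes. It equals $s\langle\sum_rpr^{p-1}w_r,n_i\rangle+O(s^3)$. Since $\sum_in_in_i^\top=4\,\mathrm{Id}$ and $\sum_iu_in_i^\top=0$, we obtain

$$f_0(X_s)=64\,c_2\,\det\big(pr^{p-1}\big)_{p\in\{3,5,7\},\,r\in\{1,2,3\}}\,\det(w_1,w_2,w_3)\,s^3+O(s^5).$$

The first determinant is a nonzero multiple of a Vandermonde determinant. This proves the expansion for $f_0$.

For a network $E$, the first derivative of $E(X_s)$ at $0$ vanishes by $I$-invariance, and the third vanishes by Appendix A. Taylor's theorem gives

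$$|E(X_s)-E(X_{-s})|\le C\|E\|_{C^5}|s|^5,$$

with $C$ independent of $E$.

If $|E-f_0|\le\varepsilon$ on the neighborhood, take $s=(4\varepsilon/|c|)^{1/3}$. For small $\varepsilon$, the left-hand side is then at least $\varepsilon$. Hence $\|E\|_{C^5}\ge c'\varepsilon^{-2/3}$. ∎
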